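# Optimal Masks for Data Stream Spectral Clustering: A Phase Transition at Memory Twice the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel spectral clustering keeps the last $L$ of $n$ data points in $\mathbb R^p$ and diagonalizes the band of the Gram matrix that this memory makes available. Every entry of the band is given weight one. This article asks how far the phase transition can be lowered when the weights are arbitrary. For a two-class Gaussian mixture with means $\pm\mu$, the answer changes abruptly at $L/p=2$. Below this value, no weighting yields an informative spike under some fixed signal level, however long the stream. Above it, the best threshold on long streams is $\|\mu\|^4\sim\frac pn\cdot\frac{L-p}{L-2p}$, and an explicit signed mask attains it. Circulant masks cannot do so: their best threshold stays positive on long streams and equals $\exp(-(\pi/3+o(1))L/p)$, against order $(p/L)^{2/3}$ for unit weights. The lower bounds cover spikes located anywhere in the spectrum.

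## 1. Introduction

A learning pipeline with room for $L$ data points can compute $x_i^\top x_k$ only when $x_i$ and $x_k$ are in memory together. Lebeau et al. (2022) studied spectral clustering on the resulting banded Gram matrix. With the band replaced by its circulant version, they located the isolated eigenvalues and showed that the associated eigenvectors align with modulated copies of the label vector. Their formulas imply that, at fixed $L/p$, the phase transition stalls at a positive signal level as the stream grows. The offline threshold $\|\mu\|^2=\sqrt{p/n}$ tends to zero.

Other entrywise modifications of the kernel have been analyzed. Zarrouk et al. (2020) and Couillet et al. (2021) treat Bernoulli masks. Liao et al. (2020) treat entrywise nonlinearities and find that the linear function has the best threshold. For general deterministic masks, Levina & Vershynin (2012) and Chen et al. (2012) give norm bounds, which do not locate a phase transition.

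The closest optimality result concerns spiked Wigner matrices with a variance profile. There, the best spectral method weights each entry by its inverse variance and corrects the diagonal (Pak et al., 2023; Mergny et al., 2024). On a band, this rule prescribes equal weights off the diagonal. The entries of a Gram matrix are dependent, however, and we show that well-chosen weights exploit this dependence.

We study the matrix
$$K_W=\frac{X^\top X}{p}\odot W$$
and optimize its phase transition over all real symmetric $W$ supported on the band. Our contributions are the following:

- a deterministic equivalent for an arbitrary bounded mask, which bounds the threshold by a deterministic extremal problem;
- a proof that every banded mask stalls when $L/p<2$;
- the exact long-stream asymptotics of the best threshold when $L/p>2$, and a mask that attains it;
- the exact exponential rate of the best threshold among circulant masks.

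Section 2 sets up the model. Section 3 states the main results. Section 4 describes the optimal mask, and Section 5 concludes.

**Proofs.** Apart from one short corollary, all proofs are in the appendix. They do not rely on the theorems of Lebeau et al. (2022), and the results on banded masks involve no circulant approximation.

## 2. Weighted kernel model and problem setting

### 2.1. General framework

**Assumption 2.1** (Two-class mixture). $X=\mu j^\top+Z\in\mathbb R^{p\times n}$, where the label vector $j$ has independent uniform $\pm1$ entries and $Z$ is an independent standard Gaussian matrix. The signal level $\theta=\|\mu\|^2>0$ is fixed.

**Assumption 2.2** (Growth regime). $n=\lfloor\tau p\rfloor$ and $L=\lfloor\ell p\rfloor$, with $\tau,\ell>0$ fixed and $p\to\infty$.

A *long stream* means that $\tau\to\infty$ after $p\to\infty$.

**Definition 2.3** (Masks). A *mask* is a sequence of deterministic real symmetric $n\times n$ matrices $W$ whose entries are bounded uniformly in $p$. It is *banded* if $W_{ik}=0$ for $|i-k|\ge L$. It is *stationary* if it is circulant and $W_{ik}=0$ whenever the cyclic distance between $i$ and $k$ is at least $L$.

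The weights may have either sign, and their bound may depend on $\tau,\ell,\theta$. The Toeplitz mask of Lebeau et al. is banded, and its circulant version is stationary.

### 2.2. Informative spikes

A mask modulates the eigenvectors, so we compare them with $j\odot g$ for an arbitrary deterministic *profile* $g\in[-1,1]^n$. If $(\lambda_k,u_k)$ are the eigenpairs of $K_W$, let
$$\rho_p=\frac1n\mathbb E\sum_k\delta_{\lambda_k},\qquad \nu_p=\frac1n\mathbb E\sum_k\langle u_k,j\odot g\rangle^2\delta_{\lambda_k}.$$

**Definition 2.4.** A mask has an *informative spike* at level $\theta$ if, for some profiles and along some subsequence, $\rho_p$ and $\nu_p$ have vague limits $\rho$ and $\nu$ such that
$$\nu(\{x\})>0=\rho(\{x\})\quad\text{for some }x\in\mathbb R.$$
The thresholds $\theta_{\rm band}(\tau,\ell)$ and $\theta_{\rm stat}(\tau,\ell)$ are the infima of the levels at which some banded mask, respectively some stationary mask, has an informative spike.

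*Remark 2.5.* The definition covers every isolated eigenvalue with a finite limit and non-vanishing alignment, on either side of the spectrum or between two bulks. It also covers an aligned eigenvector inside a bulk. The only locations it excludes are the atoms of $\rho$, where a positive fraction of all eigenvalues accumulates.

## 3. Main results

### 3.1. Spectral behavior under an arbitrary mask

Fix $z$ with $\Im z>0$. Let $K^0=p^{-1}Z^\top Z\odot W$ and $m_i=\mathbb E[(K^0-z)^{-1}]_{ii}$, and put
$$M=\operatorname{diag}(m_i),\qquad H=\tfrac1pM^{1/2}WM^{1/2},\qquad R=I-(I+H)^{-1}.$$
We write $R_{EF}$ for the submatrix with rows in $E$ and columns in $F$, and $m_\nu(z)=\int(t-z)^{-1}\nu(dt)$.

**Theorem 3.1** (Deterministic equivalent). *For any mask and any profiles, $I+H$ and $I+\theta R$ are invertible. As $p\to\infty$,*
$$\max_i|1+zm_i-pR_{ii}|\to0,\tag{1}$$
$$m_{\rho_p}(z)=\tfrac1n\operatorname{tr}M+o(1),\qquad m_{\nu_p}(z)=\tfrac1ng^\top M^{1/2}(I+\theta R)^{-1}M^{1/2}g+o(1).\tag{2}$$
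*Moreover, for all large $p$,*
$$\|R_{EE}\|_F^2\le|E|/p\qquad\text{for every }E\subset\{1,\dots,n\}.\tag{3}$$

*Proof.* See Appendix B. □

For a circulant mask the $m_i$ coincide, and (1) becomes the fixed-point equation of Lebeau et al. For other masks we never solve (1). We use only the budget (3) and the zero pattern of $(I-R)^{-1}=I+H$.

Call a complex symmetric matrix $R$ *admissible* if it satisfies (3) and $I-R$ has an inverse whose entries vanish for $|i-k|\ge L$. Let
$$\Lambda(\tau,\ell)=\limsup_{p\to\infty}\ \sup\{\|R\|:R\text{ admissible}\}.$$

**Corollary 3.2.** *$\theta_{\rm band}\ge1/\Lambda$.*

*Proof.* Let $\theta\Lambda<1$ and $z=x+\mathrm i\eta$. Each $m_i$ is the Stieltjes transform of a probability measure, so $\eta|m_i|^2\le\Im m_i$. By (2) and Cauchy–Schwarz,
$$\eta|m_\nu(z)|\le(1-\theta\Lambda)^{-1}\sqrt{\eta\,\Im m_\rho(z)}.$$
Letting $\eta\downarrow0$ gives $\nu(\{x\})\le(1-\theta\Lambda)^{-1}\sqrt{\rho(\{x\})}$. □

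### 3.2. Phase transition in the memory size

**Theorem 3.3** (Best banded mask).

1. *If $\ell<2$, then $\inf_{\tau>0}\theta_{\rm band}(\tau,\ell)>0$.*
2. *If $\ell\ge2$, then*
$$\lim_{\tau\to\infty}\frac1{\tau\,\theta_{\rm band}(\tau,\ell)^2}=\frac{\ell-2}{\ell-1}.$$
3. *If $\tau>\ell>2$ and $\tau\theta^2>\frac{\ell-1}{\ell-2}$, then for some banded mask the largest eigenvalue of $K_W$ is isolated and is an informative spike.*

*Proof.* See Appendix C. □

Thus the best mask has the threshold of offline clustering on $n\frac{L-2p}{L-p}$ points: out of every $L-p$ points of the stream, $p$ are lost.

The proof explains these numbers. Spikes at a low signal level require $R$ to have long range. Because $(I-R)^{-1}$ is banded, this forces nearly every window of $L$ indices to support an approximate null vector of $I-R$. By (3), such a vector spreads over at least $p$ indices, so a new one must begin every $L-p$ steps. Each uses one unit of the budget $\|R\|_F^2\le n/p$. This leaves $n/p-n/(L-p)$ for $\|R\|^2$.

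*Remark 3.4.* As soon as $L>p$, the band almost surely determines the whole Gram matrix, since each new point is located by its inner products with a basis. The value $2$ is therefore a limit of the weighted kernel method. For $1<\ell<2$, all the offline information is present in the band, and no weighting brings it out.

### 3.3. Stationary masks

Letting $\tau\to\infty$ in Theorem 3.3 of Lebeau et al., the threshold for the top eigenvector under unit weights solves
$$\frac1{2\pi\ell}\int_{\mathbb R}\Big(\frac{\operatorname{sinc}u}{1+\theta-\operatorname{sinc}u}\Big)^2du=1,\qquad \operatorname{sinc}u=\frac{\sin u}u.$$
Expanding at $u=0$ gives $\theta\sim(3/8)^{1/3}\ell^{-2/3}$ for large $\ell$. A suitable taper is exponentially better, although it too stalls.

**Theorem 3.5** (Best stationary mask). *For every $\ell>0$, $\liminf_{\tau\to\infty}\theta_{\rm stat}(\tau,\ell)>0$. As $\ell\to\infty$, this lower limit and the corresponding upper limit are both*
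$$\exp\Big(-\frac\pi3\ell+o(\ell)\Big).$$

*Proof.* See Appendix D. □

## 4. Online spectral clustering with a relay mask

### 4.1. Construction

Let $\tau>\ell>2$. Choose $a\in(1,\ell/2)$ such that $\frac{\tau-\ell}{\ell-a}$ is not an integer, and set $q=\lfloor ap\rfloor$ and $N=\lceil\frac{\tau-\ell}{\ell-a}\rceil$. The *carriers* are the intervals
$$\mathcal C_k=\{k(L-q)+1,\dots,k(L-q)+q\},\qquad 1\le k\le N.$$
The other indices form the *payload* $\mathcal P$. Each payload index is attached to the last carrier before it, or to $\mathcal C_1$ if there is none. This splits $\mathcal P$ into $\mathcal P_1,\dots,\mathcal P_N$.

For $s>1$, let $\Sigma_{kl}=(1-s^{-2})^{|k-l|}$. This is the covariance of a first-order autoregression, so $\Sigma^{-1}$ is tridiagonal. The *relay mask* is
$$W=s\sum_k\big(\mathbf 1_{\mathcal P_k}\mathbf 1_{\mathcal C_k}^\top+\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal P_k}^\top\big)-s^2\sum_{k,l}[\Sigma^{-1}]_{kl}\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal C_l}^\top.$$
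It is banded for large $p$. Indeed, $\mathcal C_1$ ends at index $L$, two consecutive carriers span exactly $L$ indices, and $\mathcal C_N$ lies within the last $L$ indices.

Each carrier spans $\mathbb R^p$, so the coordinates of an eigenvector on it encode a vector of $\mathbb R^p$. The large negative term forces consecutive carriers to encode the same vector, which is thereby passed along the stream. With a single carrier, this is the exactness of the Nyström approximation (Williams & Seeger, 2001) when the landmarks span the space.

**Proposition 4.1.** *Let $t=\tau-Na=\lim|\mathcal P|/p$, and suppose $t\theta^2>1$. There is a constant $C$ such that, for each large fixed $s$, the following holds with probability tending to one. The two largest eigenvalues of $K_W$ lie within $C/s$ of $(1+\theta)(t+1/\theta)$ and $(1+\sqrt t)^2$, and the top unit eigenvector $u$ satisfies*
$$\left|\frac{\langle u,j\odot\mathbf 1_{\mathcal P}\rangle^2}{|\mathcal P|}-\frac\theta{1+\theta}\Big(1-\frac1{t\theta^2}\Big)\right|\le\frac Cs.$$
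*In particular, the mask has an informative spike.*

*Proof.* See Appendix E. □

### 4.2. Performance and cost

Take $n/p=100$ and $L=n/10$, a setting considered by Lebeau et al. Their threshold is about $0.14$, Theorem 3.3 gives $\sqrt{9/800}\approx0.106$, and the offline value is $0.1$. On a stream one hundred times longer with the same memory, the first number barely moves, while the other two are divided by ten.

The relay needs no inner product outside the band. It has two costs. The eigenvector gives label information on the payload only, and $K_W$ has large negative eigenvalues, so power iteration requires a shift.

*Remark 4.2* (Memory management policy). Lebeau et al. report no gain from changing which points are kept. With weights, the policy does matter. Keep the first $q$ points forever, which requires only $\ell>a>1$, and use them as the single carrier. Appendix E applies unchanged with $N=1$. Taking $a$ near $1$ gives an informative spike whenever $(\tau-1)\theta^2>1$. For $1<\ell<2$, Theorem 3.3 shows that on long streams no sliding-window mask can match this.

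## 5. Concluding remarks

At fixed memory, a weighted band has a vanishing threshold on long streams if $L/p>2$, and does not if $L/p<2$. In the first case the loss with respect to offline clustering is exactly a fraction $p/(L-p)$ of the samples. Stationary masks stall at every memory size.

At $\ell=2$, we prove that $\tau\theta_{\rm band}^2\to\infty$ but do not decide whether $\theta_{\rm band}\to0$. We also do not compute the level at which banded masks stall when $\ell<2$.

## References

Ajanki, O., Erdős, L., and Krüger, T. Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.*, 261, 2019.

Asplund, E. Inverses of matrices $\{a_{ij}\}$ which satisfy $a_{ij}=0$ for $j>i+p$. *Math. Scand.*, 7, 1959.

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

Benaych-Georges, F. and Nadakuditi, R. R. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 111, 2012.

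Boas, R. P. *Entire Functions*. Academic Press, 1954.

Chen, R. Y., Gittens, A., and Tropp, J. A. The masked sample covariance estimator. *Information and Inference*, 1, 2012.

Couillet, R., Chatelain, F., and Le Bihan, N. Two-way kernel matrix puncturing: towards resource-efficient PCA and spectral clustering. arXiv:2102.12293, 2021.

Datko, R. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 3, 1972.

Kaiser, J. F. and Schafer, R. W. On the use of the $I_0$-sinh window for spectrum analysis. *IEEE Trans. Acoust. Speech Signal Process.*, 28, 1980.

Lebeau, H., Couillet, R., and Chatelain, F. A random matrix analysis of data stream clustering: coping with limited memory resources. *ICML*, 2022.

Levina, E. and Vershynin, R. Partial estimation of covariance matrices. *Probab. Theory Related Fields*, 153, 2012.

Liao, Z., Couillet, R., and Mahoney, M. W. Sparse quantized spectral clustering. arXiv:2010.01376, 2020.

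Mergny, P., Ko, J., and Krzakala, F. Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695, 2024.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Pak, A., Ko, J., and Krzakala, F. Optimal algorithms for the inhomogeneous spiked Wigner model. *NeurIPS*, 2023.

Tikhonov, S. and Yuditskii, P. Sharp Remez inequality. *Constr. Approx.*, 52, 2020.

Williams, C. and Seeger, M. Using the Nyström method to speed up kernel machines. *NIPS 13*, 2001.

Zarrouk, T., Couillet, R., Chatelain, F., and Le Bihan, N. Performance-complexity trade-off in large dimensional statistics. *MLSP*, 2020.

## A. Toolbox

### A.1. Probabilistic estimates

Write $\xi\prec a_p$, or $\xi=O_\prec(a_p)$, if $\|\xi\|_{L^r}\le C_{r,\epsilon}\,p^\epsilon a_p$ for all $r<\infty$ and $\epsilon>0$, uniformly in any indices. Such bounds can be added and multiplied. We write $D_v=\operatorname{diag}(v)$.

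**Hypercontractivity** (O'Donnell, 2014). A polynomial $f$ of degree at most two in independent Gaussians and uniform signs satisfies $\|f\|_{L^r}\le C_r\|f\|_{L^2}$.

**Concentration.** The convex set $\{\|Z\|\le2(\sqrt n+\sqrt p)\}$ has probability $1-O(e^{-cp})$. Since $W$ is bounded, $Z\mapsto K_W$ is $O(p^{-1/2})$-Lipschitz on this set for the Frobenius norms. Gaussian concentration, applied to Lipschitz extensions, gives $[(K^0-z)^{-1}]_{ii}-m_i\prec p^{-1/2}$. It also shows that $\lambda_{\max}(K_W)$, whose law given $j$ does not depend on $j$, concentrates at its median.

**Proposition A.1** (Benaych-Georges & Nadakuditi, 2012). *Under Assumption 2.1, let $n/p\to t$ with $t\theta^2>1$. In probability, the two largest eigenvalues of $X^\top X/p$ converge to $(1+\theta)(t+1/\theta)>(1+\sqrt t)^2$, and the top unit eigenvector satisfies $\langle u,j\rangle^2/n\to\frac\theta{1+\theta}(1-\frac1{t\theta^2})$.*

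### A.2. Band-limited functions

Let $\mathcal B_\ell$ be the space of entire functions of exponential type at most $\ell$ that are bounded on $\mathbb R$. Its closed balls are compact for locally uniform convergence, and Bernstein's inequality $\|G'\|_\infty\le\ell\|G\|_\infty$ holds (Boas, 1954).

**Lemma A.2.** *If $G\in\mathcal B_\ell$ and $|G|\le b$ on $\mathbb R$ outside a set of measure $s$, then $\|G\|_\infty\le be^{\ell s/2}$.*

*Proof.* Tikhonov & Yuditskii (2020, Theorem 1.1) prove that a trigonometric polynomial of degree $d$, bounded by $1$ outside a subset of $[0,2\pi)$ of measure $\alpha<2\pi$, is bounded everywhere by $\mathfrak T_{2d}(\sec(\alpha/4))$. Here $\mathfrak T_{2d}$ is the Chebyshev polynomial. Apply this, after rescaling, to Levitan's periodization
$$G_N(\omega)=\sum_{k\in\mathbb Z}\operatorname{sinc}^2\big(\pi(\omega/N+k)\big)\,G(\omega+kN).$$
By Poisson summation it has period $N$ and degree at most $\ell N/2\pi+1$. The weights sum to one, so $|G_N|\le b$ outside measure $s$ in each period. Take $\alpha=2\pi s/N$. As $N\to\infty$, $G_N\to G$ pointwise and the bound tends to $b\cosh(\ell s/2)$. □

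## B. Proof of Theorem 3.1

### B.1. Preliminaries

Let $\eta=\Im z$ and $A=W/p$, so that $|A_{ik}|\le C/p$ and $\|A\|_F\le C$. By rotation invariance, take $\mu=\sqrt\theta e_1$. If $\xi_1,\dots,\xi_p$ are the rows of $Z$, then
$$K^0=\sum_{r=1}^pD_{\xi_r}AD_{\xi_r},$$
and $K_W$ is obtained by replacing $\xi_1$ with $\sqrt\theta j+\xi_1$.

Since $\Im(-1/m_i)\ge\eta$, we have $\|(M^{-1}+\sigma A)^{-1}\|\le1/\eta$ for real $\sigma$. Hence
$$T_\sigma=(I+\sigma AM)^{-1}=I-\sigma A(M^{-1}+\sigma A)^{-1}$$
exists and satisfies $\|T_\sigma f\|_\infty\le C_\sigma\|f\|_\infty$. By similarity $I+\sigma H$ is invertible. So is $I+\theta R=(I+H)^{-1}(I+(1+\theta)H)$.

By concentration, $Q'=(K^0-z)^{-1}$ satisfies
$$\|\operatorname{diag}Q'-M\|_F\prec1.\tag{4}$$
Adding or removing one row changes the kernel, and hence its resolvent, by $O_\prec(1)$ in Frobenius norm. Setting one column of $Z$ to zero changes the resolvent by a matrix of rank at most two and norm at most $2/\eta$. Thus (4) survives these operations. In particular, the first formula in (2) holds.

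### B.2. Adding one row

Let $K'$ be a random real symmetric matrix whose resolvent $Q'$ satisfies (4). Let $y=\sqrt\vartheta j+\xi$, where $\vartheta\in\{0,\theta\}$, $\xi$ is standard Gaussian, and $j,\xi,K'$ are independent. Let $\Pi$ be $I$ or $I-e_ie_i^\top$, and put
$$Y=\Pi D_y,\qquad \Phi=YQ'Y,\qquad Q=(K'+YAY-z)^{-1}.$$
The resolvent identity gives $(I+A\Phi)^{-1}=I-AYQY$, whose norm is $O_\prec(1)$. It also gives
$$Q=Q'-Q'Y(I+A\Phi)^{-1}AYQ',\qquad YQY=\Phi(I+A\Phi)^{-1}.\tag{5}$$

**Lemma B.1.** *Let $f,f'$ be deterministic, $\alpha,\beta\in\{j,y\}$ and $\kappa=\mathbb E\alpha_1\beta_1$. Put $\Delta=D_\alpha\Pi Q'\Pi D_\beta-\kappa M$. Then*
$$|f'^\top\Delta f|\prec\sqrt p\,\|f\|_\infty\|f'\|_\infty,\qquad \|A\Delta f\|\prec\|f\|_\infty,$$
$$\|(I+A\Phi)^{-1}f-T_{1+\vartheta}f\|\prec\|f\|_\infty.$$

*Proof.* Condition on $K'$. The variables $\alpha_k\beta_l-\kappa\delta_{kl}$ are centered, and uncorrelated for distinct unordered pairs $\{k,l\}$. So $f'^\top\Delta f$ has variance at most $C\|Q'\|_F^2\|f\|_\infty^2\|f'\|_\infty^2$, where $\|Q'\|_F^2\le n/\eta^2$. Its conditional mean is $O_\prec(\sqrt p\|f\|_\infty\|f'\|_\infty)$ by (4). Hypercontractivity gives the first bound.

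Taking for $f'$ the rows of $A$ gives the second. The third follows because the difference equals $-(I+A\Phi)^{-1}A(\Phi-(1+\vartheta)M)T_{1+\vartheta}f$. □

### B.3. Proof of (2)

Take $\Pi=I$, $\vartheta=\theta$ and $K'=\sum_{r\ge2}D_{\xi_r}AD_{\xi_r}$, so that $Q$ is the resolvent of $K_W$. Since $\|AMg\|_\infty\le C$, Lemma B.1 gives, in Euclidean norm,
$$(I+A\Phi)^{-1}AYQ'D_jg=\sqrt\theta\,T_{1+\theta}AMg+O_\prec(1).$$
Insert this in (5), and use $\|YQ'D_jg\|\prec\sqrt p$ and the first bound of the lemma. We obtain
$$g^\top D_jQD_jg=g^\top(M-\theta MT_{1+\theta}AM)g+O_\prec(\sqrt p).$$
The matrix in parentheses is $M^{1/2}(I+(1+\theta)H)^{-1}(I+H)M^{1/2}=M^{1/2}(I+\theta R)^{-1}M^{1/2}$. Taking expectations and dividing by $n$ proves (2).

### B.4. Proof of (1)

Let $\Pi=I-e_ie_i^\top$, $\tilde Q=(\Pi K^0\Pi-z)^{-1}$, $w=Ae_i$ and $V=\Pi D_wZ^\top$. Then $\Pi K^0e_i=VZe_i$ and $\|V\|\prec p^{-1/2}$. The pair $(V,\tilde Q)$ is independent of the column $Ze_i$. With $Q^0=(K^0-z)^{-1}$, the Schur complement formula gives
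$$\frac1{Q^0_{ii}}=K^0_{ii}-z-(Ze_i)^\top V^\top\tilde QV(Ze_i).$$
Since $\|V^\top\tilde QV\|_F\prec p^{-1/2}$, the quadratic form is within $O_\prec(p^{-1/2})$ of the trace. Writing $Y_r=\Pi D_{\xi_r}$, we get
$$\frac1{Q^0_{ii}}=pA_{ii}-z-\sum_{r=1}^pw^\top Y_r\tilde QY_rw+O_\prec(p^{-1/2}).$$

Apply (5) and Lemma B.1 to row $r$, with $\vartheta=0$ and $K'=\Pi K^0\Pi-Y_rAY_r$. Since $\|w\|_\infty\le C/p$, each summand equals $w^\top MT_1w+O_\prec(p^{-3/2})$. Put $B=T_1A=A(I+MA)^{-1}$, which is symmetric. Then $w^\top MT_1w=A_{ii}-B_{ii}$, so
$$1/Q^0_{ii}=pB_{ii}-z+O_\prec(p^{-1/2}).$$
Multiplying by $Q^0_{ii}$ and taking expectations gives $1=m_i(pB_{ii}-z)+o(1)$, uniformly in $i$. As $R=M^{1/2}BM^{1/2}$, this is (1).

### B.5. Proof of (3)

We take imaginary parts, as is usual for vector Dyson equations (Ajanki et al., 2019). Since $|pB_{ii}|\le p\|T_1w\|_\infty\le C$, the $|m_i|$ are bounded below, and $-1/m_i=z-pB_{ii}+o(1)$. The identity $B-\bar B=B(\bar M-M)\bar B$ then yields
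$$\frac{\Im m_i}{|m_i|^2}=\eta+p\sum_k|B_{ik}|^2\,\Im m_k+o(1).$$
For large $p$, the positive numbers $v_i=\Im m_i/|m_i|$ therefore satisfy $p\sum_k|R_{ik}|^2v_k\le v_i$ for all $i$. By the Schur test, the symmetric matrix $(|R_{ik}|^2)$ has norm at most $1/p$. Testing it on $\mathbf 1_E$ gives (3). □

## C. Proof of Theorem 3.3

Since $\Lambda$ is nondecreasing in $\ell$, we may assume $\ell>1$. Throughout, $R$ is admissible and $S=I-R$.

### C.1. Factorization through a window

Off-diagonal blocks of the inverse of a banded matrix have low rank (Asplund, 1959). We need a quantitative version that does not assume any principal submatrix to be invertible.

**Lemma C.1.** *Let $J\subset\Omega$ be intervals with $|J|\ge L$. Suppose that $\|S_{\Omega J}\phi\|\ge\epsilon\|\phi\|$ for all $\phi$, where $0<\epsilon\le1$. If $E$ lies to the left of $J$ and $F$ to its right, then*
$$\|S_{EF}\|\le\epsilon^{-2}(3+\|S_{\Omega\Omega}\|)^2\,\|S_{E\Omega}\|\,\|S_{\Omega F}\|.$$

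*Proof.* Replace $S$ by $\left(\begin{smallmatrix}0&S\\\bar S&0\end{smallmatrix}\right)$, doubling each index. This preserves the hypothesis, the norms of the blocks, and the fact that the inverse does not connect the two sides of $J$. So we may assume $S$ Hermitian.

Let $P$ be the coordinate projection onto $\Omega\setminus J$. For a unit vector $x$ on $\Omega$, put $r=\|(S_{\Omega\Omega}+\mathrm iP)x\|$. The imaginary part of the quadratic form gives $\|Px\|^2\le r$. The hypothesis gives
$$\epsilon\|x_J\|\le r+(1+\|S_{\Omega\Omega}\|)\sqrt r.$$
Since $1\le\|x_J\|+\|Px\|$, the inverse $\Xi=(S_{\Omega\Omega}+\mathrm iP)^{-1}$ exists and has norm at most $\epsilon^{-2}(3+\|S_{\Omega\Omega}\|)^2$.

It remains to show that $S_{EF}=S_{E\Omega}\Xi S_{\Omega F}$. Take $y$ supported in $F$. Put $\xi=\Xi(Sy)_\Omega$, extended by zero, and $f=S(y-\xi)$. Let $h$ be the part of $f$ to the left of $J$. We must show that $h=0$.

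On $\Omega$ we have $f=\mathrm iP\xi$, so $f_J=0$. To the left of $J$, bandedness then gives
$$S^{-1}h=S^{-1}f=-\xi=\mathrm iPh.$$
Thus the real number $h^*S^{-1}h$ equals $\mathrm i\|Ph\|^2$, which forces $Ph=0$. Hence $\phi=S^{-1}h$ vanishes to the left of $J$, and it vanishes to the right by bandedness. Since $S\phi=h$ vanishes on $\Omega$, the hypothesis gives $\phi=0$. □

### C.2. Counting approximate null vectors

**Lemma C.2.** *Let $0<\gamma<1/(\ell-1)$. There are an integer $T$ and $\epsilon\in(0,1]$, depending only on $\ell$ and $\gamma$, such that the following holds for large $p$. Every interval $\Omega$ of length $Tp$ either satisfies $\|R_{\Omega\Omega}\|_F^2\ge\gamma T$ or contains an interval $J$ meeting the hypotheses of Lemma C.1.*

*Proof.* For an integer $b$, let $w=\lfloor\ell b\rfloor+1$. Choose $b$ and then $T$ so large that
$$\frac{bT-w}{w-b+1}>\gamma T.\tag{6}$$
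Cut $\Omega$ into $bT$ consecutive cells of length $p/b+O(1)$. A run of $w$ cells has length at least $L$ for large $p$.

If the lemma fails, there is a sequence of examples with $p\to\infty$ and $\|R_{\Omega\Omega}\|_F^2<\gamma T$, in which every run of $w$ cells supports a unit vector $\phi_p$ with $\|S_{\Omega\Omega}\phi_p\|\to0$.

If $d$ singular values of $S_{\Omega\Omega}$ tend to zero, then $\|R_{\Omega\Omega}\|_F^2\ge d-o(1)$. So along a subsequence, exactly $d\le\gamma T$ singular values tend to zero and the others stay bounded below. Let $V_p$ map $\mathbb C^d$ isometrically onto the corresponding right singular space, and let $P_c$ be the projection onto cell $c$. Along a further subsequence,
$$V_p^*P_cV_p\to\Gamma_c\succeq0,\qquad \sum_c\Gamma_c=I_d.$$
Define the support of a unit vector $x\in\mathbb C^d$ as $\{c:\Gamma_cx\ne0\}$. It has two properties.

*Every run of $w$ cells contains a support.* Take a limit point $x$ of $V_p^*\phi_p$. Then $\|\phi_p-V_px\|\to0$ along a subsequence. So $\|x\|=1$, and $x^*\Gamma_cx=0$ for $c$ outside the run.

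*No run of fewer than $b$ cells contains a support.* Otherwise, let $E$ be the union of these cells and let $\phi$ be the restriction of $V_px$ to $E$. Then $\|\phi-V_px\|\to0$. As $\|S_{\Omega\Omega}\|\le1+\sqrt T$, we get $\|S_{\Omega\Omega}\phi\|\to0$ and so $\|R_{EE}\phi\|\to1$. But (3) gives $\|R_{EE}\|^2\le1-1/b+o(1)$.

Consequently, in each run of $w$ cells, some support begins within the first $w-b+1$ cells. Shifting the run in steps of $w-b+1$ produces at least $(bT-w)/(w-b+1)$ vectors whose supports begin at distinct cells. They are linearly independent: apply $\Gamma_c$ to a linear relation, with $c$ the earliest starting cell involved. By (6), $d>\gamma T$, a contradiction. □

Cut $\{1,\dots,n\}$ into consecutive blocks $\Omega_1,\Omega_2,\dots$ of length $Tp$, the last possibly shorter. Call a full block *costly* if $\|R_{\Omega\Omega}\|_F^2\ge\gamma T$, and a *screen* otherwise. By the two lemmas, if $E$ and $F$ lie on opposite sides of a screen $\Omega$, then
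$$\|R_{EF}\|\le C_0\|R_{E\Omega}\|\,\|R_{\Omega F}\|.\tag{7}$$
Here and in the next two subsections, constants depend only on $\ell$ and $\gamma$.

### C.3. The case $\ell<2$

Choose $1<\gamma<1/(\ell-1)$. By (3), every full block is a screen. By (7) and (3), the numbers $r_{ik}=C_0^2\|R_{\Omega_i\Omega_k}\|^2$ satisfy
$$r_{ik}\le r_{is}r_{sk}\quad(i<s<k),\qquad \sum_{i\le s,t\le k}r_{st}\le C(k-i+1).$$
We turn this summability into decay, in the spirit of Datko (1972).

Let $D=k-i\ge3$, and split the indices strictly between $i$ and $k$ into two nearly equal halves. For $s$ in the first half and $t$ in the second, $r_{ik}\le r_{is}r_{st}r_{tk}$. Take the geometric mean over $(s,t)$, and bound the geometric mean of each factor by its arithmetic mean. The three means are at most $C$, $C/D$ and $C$. Hence $r_{ik}\le C/D$, and this is trivially true for $D=1,2$ as well.

Splitting $[i,k]$ into three nearly equal parts improves the bound to $r_{ik}\le C/D^3$. Thus $\|R_{\Omega_i\Omega_k}\|\le C(1+|i-k|)^{-3/2}$, and the Schur test gives $\|R\|\le C$ independently of $\tau$. Corollary 3.2 proves part 1.

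### C.4. The case $\ell\ge2$

Fix $0<\gamma<1/(\ell-1)$. Call a block *heavy* if the corresponding rows of $R$ have squared Frobenius norm above $\tau^{1/4}$. Since $\|R\|_F^2\le\tau$, at most $\tau^{3/4}$ blocks are heavy.

Place a cut just after each screen that is not heavy. By (7), the submatrix of $R$ joining the two sides of a cut has norm at most $C_0\tau^{1/4}+\tau^{1/8}$. If an interval $E$ is split into $E_1$ and $E_2$, then
$$\|R_{EE}\|\le\max(\|R_{E_1E_1}\|,\|R_{E_2E_2}\|)+\|R_{E_1E_2}\|.$$
Splitting repeatedly at the median cut gives
$$\|R\|\le\max_E\|R_{EE}\|+O(\tau^{1/4}\log\tau),$$
where $E$ ranges over the pieces delimited by the cuts.

In such a piece, every block is costly except possibly the heavy ones and the last one. The block-diagonal part of $R_{EE}$ has norm at most $\sqrt T$. By (3), the remaining part has squared Frobenius norm at most
$$\frac{|E|}p-\gamma\Big(\frac{|E|}p-T(\tau^{3/4}+1)\Big)\le(1-\gamma)\tau+O(\tau^{3/4}).$$
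Therefore $\limsup_{\tau\to\infty}\Lambda^2/\tau\le1-\gamma$. Letting $\gamma\uparrow1/(\ell-1)$ and using Corollary 3.2, we obtain
$$\limsup_{\tau\to\infty}\frac1{\tau\theta_{\rm band}^2}\le\frac{\ell-2}{\ell-1}.$$
This settles $\ell=2$.

For $\ell>2$, the relay mask has $N(\ell-a)\le\tau$, so $t\ge\tau\frac{\ell-2a}{\ell-a}$. Taking $a$ close to $1$ in Proposition 4.1 proves part 3, and with it the reverse inequality in part 2. □

## D. Proof of Theorem 3.5

Assume $\tau>2\ell$. A stationary mask has weights $w_r=w_{-r}$, $|r|<L$, and symbol
$$h_p(\omega)=\frac1p\sum_{|r|<L}w_re^{\mathrm i\omega r/p}\in\mathcal B_\ell,$$
which is real on $\mathbb R$. The eigenvalues of $W/p$ are $h_p(\omega_k)$, where $\omega_k=2\pi kp/n$. By cyclic symmetry all the $m_i$ equal one number $m$. With $G_p=1+mh_p$, the matrix $R$ is normal with eigenvalues $r_k=1-1/G_p(\omega_k)$. Then (3) gives
$$\frac pn\sum_{k\bmod n}|1-1/G_p(\omega_k)|^2\le1.\tag{8}$$
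This is a Riemann sum for $\mathcal E(G)=\frac1{2\pi}\int_{\mathbb R}|1-1/G|^2$.

### D.1. Lower bound

Take a sequence $\tau\to\infty$ and levels $\theta_\tau\to\theta\in[0,\infty)$ at which informative spikes exist. Put $\delta=\theta/(1+\theta)$.

At a spike $x$, as $\eta\downarrow0$, we have $\eta|m_\nu(x+\mathrm i\eta)|\to\nu(\{x\})>0$ and $\eta|m_\rho(x+\mathrm i\eta)|\to0$. By (2), we can therefore choose $\eta$, then $p\ge\tau$ large enough for (8), and then $k$, so that $|1+\theta_\tau r_k|$ is as small as we wish. Hence we can arrange that the translates $G_\tau=G_p(\omega_k+\cdot)$ satisfy $G_\tau(0)\to\delta$. Note that $(G_\tau-1)/(G_\tau(0)-1)$ is real on $\mathbb R$.

The norms $\|G_\tau\|_\infty$ are bounded. Otherwise, divide $G_\tau$ by its norm and translate it by a grid point where the modulus is at least $1/2$. Such a point exists by Bernstein's inequality, since the mesh tends to zero. A subsequence converges to a nonzero entire function. Away from its isolated zeros, the summands of (8) tend to $1$ locally uniformly, which contradicts (8).

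So a subsequence of $G_\tau$ converges to some $G\in\mathcal B_\ell$ that is real on $\mathbb R$, with $G(0)=\delta$. Fatou's lemma gives $\mathcal E(G)\le1$. A real zero of $G$ would make $\mathcal E(G)$ infinite. Hence $\delta>0$ and $G>0$ on $\mathbb R$, which proves the first assertion.

Now let $\ell\ge2$. The set $\{G>\ell\}$ has measure at most $2\pi(1-1/\ell)^{-2}$. Lemma A.2 and Bernstein's inequality give $\|G''\|_\infty\le\beta=C\ell^3e^{\pi\ell}$, with $C$ absolute. By positivity,
$$G(\omega)\le G(\omega)+G(-\omega)\le2\delta+\beta\omega^2.$$
If $\delta\le1/6$, then $|1-1/G|\ge1/(6\delta)$ for $|\omega|\le\sqrt{\delta/\beta}$. Together with $\mathcal E(G)\le1$, this gives $\delta\ge c\beta^{-1/3}$. In all cases,
$$\theta\ge\delta\ge c\,\ell^{-1}e^{-\pi\ell/3}.$$

### D.2. Construction of a window

Fix $0<d<b<\pi$. Put $v=\frac\ell4\sqrt{b^2-d^2}$, $\beta=(\sinh v/v)^4$ and $\delta=\ell\beta^{-1/3}$. For large $\ell$, define $\theta$ by $\delta=\theta/(1+\theta)$. Let $G=1-h$, where
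$$h(\omega)=(1-\delta)\operatorname{sinc}^2\Big(\frac{\ell\omega}2\Big)-\omega^2\operatorname{sinc}^4\Big(\frac\ell4\sqrt{\omega^2-b^2}\Big).$$
The second term is built from the transform of the Kaiser window (Kaiser & Schafer, 1980). The function $h\in\mathcal B_\ell$ is real, even and $O(\omega^{-2})$. Also $G\ge\delta$ and $h(0)=1/(1+\theta)$.

For large $\ell$ and $|\omega|\ge d$, we have $G\ge1/2$, so $|1-1/G|\le\min(1,2|h|)$. By dominated convergence, the region $|\omega|>b$ contributes $o(1)$ to $\mathcal E(G)$ as $\ell\to\infty$. For $|\omega|<d$, we have $G\ge\delta+\beta\omega^2$ and $|1-1/G|^2\le1+G^{-2}$. Hence, for large $\ell$,
$$\mathcal E(G)\le\frac b\pi+\frac14\delta^{-3/2}\beta^{-1/2}+o(1)<1.$$
Fix such an $\ell$. For all large $\tau$, the samples $h_k=h(2\pi k/\tau)$ then satisfy
$$\kappa=\frac1\tau\sum_{k\in\mathbb Z}\frac{h_k^2}{(1-h_k)^2}<1.$$

### D.3. Existence of the spike

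By the Paley–Wiener theorem, $h(\omega)=\int_{-\ell}^\ell w(x)e^{\mathrm i\omega x}dx$ with $w$ real, even and continuous. Use the weights $w_r=w(r/p)$. The eigenvalues $h_p(\omega_k)$, $-n/2<k\le n/2$, converge to $(h_k)$ termwise. By Parseval's identity they also converge in the square-summable sense.

By (1), every limit point $m$ of the common value of the $m_i(z)$ solves
$$z=\zeta(m),\qquad \zeta(m)=-\frac1m+w(0)-\frac1\tau\sum_k\frac{mh_k^2}{1+mh_k}.$$
It lies in the upper half-plane, since $\Im m\ge\Im z\,|m|^2$ and $m\neq0$. Such a solution is unique. Indeed,
$$\zeta(m)-\zeta(m')=\frac{m-m'}{mm'}\Big(1-\frac1\tau\sum_k\frac{mh_k}{1+mh_k}\cdot\frac{m'h_k}{1+m'h_k}\Big).$$
The choice $m'=\bar m$ shows that any solution has $\frac1\tau\sum_k|mh_k/(1+mh_k)|^2<1$. Cauchy–Schwarz then excludes two distinct solutions.

The function $\zeta$ is real-analytic near $-1$, with $\zeta'(-1)=1-\kappa>0$. Let $x=\zeta(-1)$. For small $\eta>0$, the local inverse of $\zeta$ maps $x+\mathrm i\eta$ into the upper half-plane. By uniqueness,
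$$m=m_\rho(x+\mathrm i\eta)=-1+\frac{\mathrm i\eta}{1-\kappa}+O(\eta^2),$$
so $\rho(\{x\})=0$. With $g=\mathbf 1$ and $h_0=1/(1+\theta)$, formula (2) gives
$$m_\nu(x+\mathrm i\eta)=\frac{m(1+mh_0)}{1+m}.$$
Therefore $\nu(\{x\})=\delta(1-\kappa)>0$.

For all large $\tau$, there is thus an informative spike at level $\theta=\exp(-\frac\ell3\sqrt{b^2-d^2}+o(\ell))$. Letting $b\uparrow\pi$ and $d\downarrow0$ completes the proof. □

## E. Proof of Proposition 4.1

Let $X_E$ denote the columns of $X$ indexed by $E$. Put
$$U=p^{-1/2}\bigoplus_kX_{\mathcal P_k},\qquad V=p^{-1/2}\bigoplus_kX_{\mathcal C_k},\qquad \Gamma=\Sigma^{-1}\otimes I_p.$$
Listing the payload first, we have
$$K_W=\begin{pmatrix}0&sU^\top V\\ sV^\top U&-s^2V^\top\Gamma V\end{pmatrix}.$$
The full Gram matrix of the payload is $K_{\mathcal P}=p^{-1}X_{\mathcal P}^\top X_{\mathcal P}=U^\top(\mathbf 1\mathbf 1^\top\otimes I_p)U$.

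With probability tending to one, $\|U\|$ and $\|(VV^\top)^{-1}\|$ are bounded by a constant. For the second bound, take $\mu=\sqrt\theta e_1$. The law of $X_{\mathcal C_k}X_{\mathcal C_k}^\top$ depends on the first row only through its norm. We may therefore replace that row by its Gaussian part times a factor tending to $\sqrt{1+\theta}\ge1$. The smallest eigenvalue of $p^{-1}Z_{\mathcal C_k}Z_{\mathcal C_k}^\top$ tends to $(\sqrt a-1)^2>0$ (Bai & Silverstein, 2010), which gives the bound. We work on this event, and constants below do not depend on $s$.

For $\lambda>0$, the lower right block of $K_W-\lambda$ is negative definite. Its Schur complement is $F(\lambda)-\lambda$, where
$$F(\lambda)=U^\top\Theta(\lambda)U,\qquad \Theta(\lambda)=\big(\Gamma+\lambda s^{-2}(VV^\top)^{-1}\big)^{-1}.$$
We have $0\preceq\Theta(\lambda)\preceq\Sigma\otimes I_p$, $\|\Sigma\|\le N$ and $\|\Sigma-\mathbf 1\mathbf 1^\top\|\le N^2s^{-2}$. With the resolvent identity, this gives
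$$\|F(\lambda)\|\le C,\qquad \|F(\lambda)-K_{\mathcal P}\|\le C(1+\lambda)s^{-2}.$$
By Sylvester's law of inertia, $K_W$ and $F(\lambda)$ have equally many eigenvalues above $\lambda$. Hence the two largest eigenvalues of $K_W$ are within $O(s^{-2})$ of those of $K_{\mathcal P}$, whose positive limits are given by Proposition A.1.

Let $(\lambda,u)$ be the top eigenpair of $K_W$, with $u=(u_{\mathcal P},u_{\mathcal C})$. The eigenvalue equation shows that $u_{\mathcal C}$ lies in the range of $V^\top$, and that
$$Vu_{\mathcal C}=s^{-1}\Theta(\lambda)Uu_{\mathcal P},\qquad F(\lambda)u_{\mathcal P}=\lambda u_{\mathcal P}.$$
So $\|u_{\mathcal C}\|=O(1/s)$ and $\|(K_{\mathcal P}-\lambda)u_{\mathcal P}\|=O(s^{-2})$. By the spectral gap of $K_{\mathcal P}$, the vector $u$ is, up to sign, within $O(1/s)$ of the top eigenvector of $K_{\mathcal P}$ padded with zeros. Proposition A.1 gives the alignment.

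Finally, fix $s$ large. By concentration, the top eigenvalue converges in probability along a subsequence to a constant $x$. The gap gives $\rho(\{x\})=0$. The alignment gives $\nu(\{x\})>0$ for the profile $g=\mathbf 1_{\mathcal P}$. □
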